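# Probust Turnpikes for Stable Linear Systems under a Joint Probabilistic Constraint of Fixed Level

Claude

*Autonomous unpublished manuscript*

We study here-and-now control of exponentially stable linear time-discrete systems in Banach spaces, with a bounded convex control set, a tracking cost and a free terminal state. The coefficients and the integrable perturbations form an arbitrary stationary process. The whole trajectory must stay in a convex set with a probability that does not depend on the horizon. We identify the turnpike under a regularity condition, which holds for almost all pairs of probability level and constraint bound that are feasible for every horizon. The optimal controls are asymptotically almost periodic in the mean square sense, with frequencies generated by the eigenvalues of the noise dynamics. Their limit solves a probust problem: the constraint remains probabilistic for the almost periodic part of the noise and becomes robust for the rest. For bounded perturbations and systems with a safe control, we determine exactly which noise dynamics always produce a steady turnpike. In the ergodic case the condition is weak mixing for the turnpike property in the mean, and uniform sweeping out for the classical property with boundedly many exceptional times. A Gaussian example shows that the initial state can cause a permanent oscillation.

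**Keywords:** Joint chance constraints, probust constraints, turnpike property, stationary noise, Kronecker factor, weak mixing.

**2020 Mathematics Subject Classification:** 90C15, 49N10, 37A25.

## 1. Introduction

A turnpike theorem replaces an optimal control problem with a long horizon by a problem in which the horizon no longer appears. For deterministic systems there is an extensive theory, see [6, 18, 19]. Stochastic versions are available for adapted controls [16, 17] and for the averaged control of systems with uncertain parameters [13]. A simulation study that includes chance constraints is given in [14].

In storage and gas transport problems, safety is commonly modeled by a joint probabilistic constraint [15]: the entire trajectory has to be admissible with probability at least $p$. Stationary models often treat some uncertain quantities by a probability and the others by their worst case. Such constraints are called *probust* [2, 11]. The division into the two groups is a choice of the modeler.

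The closest earlier work is that of Gugat, Heitsch and Henrion [12], who proved a turnpike theorem with a joint probabilistic constraint. They consider finite-dimensional systems with log-concave noise. For an active constraint, their result needs a level $p_T$ that tends to zero exponentially with the horizon $T$, as well as a priori bounds on optimal trajectories. Their turnpike solves an auxiliary problem on the same horizon and depends on the initial state through an unknown multiplier. They ask for assumptions in terms of the underlying distributions, and for extensions to nonlinear systems and to partial differential equations with box constraints. Joint constraints of fixed level on an infinite horizon are studied in [5], where the aim is to compute feedback policies for a discounted cost. We know of no earlier turnpike theorem for here-and-now decisions with a fixed level and general stationary noise.

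Here we keep $p$ fixed, as an operator would. The noise is generated by a measure-preserving transformation $\theta$. It need not be independent, Markovian, ergodic or log-concave, and it may enter the coefficients. Thus uncertain parameters, cycles with unknown phase and irregular fluctuations can occur together. For exponentially stable linear systems in Banach spaces, with a bounded convex control set and a free terminal state, we prove the following.

* Under a regularity condition, the optimal controls approach in the mean the solutions of a probust problem that does not involve $T$ (Theorem 3.4). The noise itself determines the division into a probabilistic and a robust part: the probabilistic part is the Kronecker factor of $\theta$. The turnpike is almost periodic. The regularity condition holds for almost all feasible levels and constraint bounds (Proposition 3.9), and it can be replaced by either of two conditions of Slater type.
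* For bounded perturbations and systems with a safe control, the turnpike in the mean is always steady if and only if $\theta$ has no eigenvalue other than $1$. For ergodic $\theta$, the classical turnpike property always holds if and only if $\theta$ is uniformly sweeping out (Theorems 3.7 and 3.8). Every mixing transformation has this property, however slowly it mixes.

The turnpike can oscillate even though the law of the data is invariant in time. Its dependence on the initial state, which [12] observes through the multiplier, can persist in the limit.

Our results do not contain those of [12], which allow neutral dynamics, a terminal condition and vanishing levels. Section 3.4 explains the restrictions that come with a fixed level.

For independent noise it is a familiar consequence of the Borel–Cantelli lemma that a fixed risk cannot be taken infinitely often. The difficulty here is that the noise is dependent and that the set of successful scenarios is chosen anew for every horizon. We use the classical Koopman–von Neumann splitting [7], occupation measures [10], and a defect computation as in two-scale convergence [3]. Uniform sweeping out is taken from [1, 9].

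Section 2 introduces the problem and the facts about the noise that we need. Section 3 contains the turnpike theorems and a discussion of their assumptions, including a conditional result for nonlinear systems. Section 4 determines the limit problem in three examples, and Section 5 concludes.

## 2. Time-discrete systems with stationary random data

Let $\theta$ be an invertible measure-preserving transformation of a standard probability space $(\Omega,\mathbb P)$. Let $Y$ be a separable Banach space, $H$ a separable Hilbert space, and $X\subset H$ a nonempty, bounded, closed and convex set. Let $A:\Omega\to\mathcal L(Y)$ and $B:\Omega\to\mathcal L(H,Y)$ be strongly measurable, and let $\xi\in L^1(\Omega;Y)$. Put $(A_t,B_t,\xi_t)=(A,B,\xi)\circ\theta^t$. Given $l_0\in Y$ and deterministic controls $x_t\in X$, the states $l_t=l_t(x)$ satisfy
$$l_t=A_tl_{t-1}+B_tx_t+\xi_t,\qquad t\ge1. \tag{1}$$
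With $\Phi_{t,s}=A_t\cdots A_{s+1}$ and $\Phi_{t,t}=I$, we assume that there are constants $M\geq1$ and $\rho\in(0,1)$ such that
$$\|\Phi_{t,s}\|\le M\rho^{t-s},\qquad \|\Phi_{t,s}B_s\|\le M\rho^{t-s}\qquad(s\le t). \tag{2}$$

The admissible states form the set $F=\{l:g(l)\le b\}$, where $g:Y\to\mathbb R$ is convex and $1$-Lipschitz. This includes box constraints in spaces of continuous functions. For $l^d\in Y$, $x^d\in H$, $\gamma>0$ and $p\in(0,1)$, problem $\mathbf P(T)$ is to minimize
$$J_T(x)=\sum_{t=1}^T\left(\|\mathbb El_t-l^d\|^2+\gamma\|x_t-x^d\|^2\right) \tag{3}$$
over $x\in X^T$ subject to
$$\varphi_T(x):=\mathbb P\big(l_t(x)\in F\text{ for }t=1,\dots,T\big)\ge p. \tag{4}$$
Its optimal value is $V_T$. In the weak topology, $X^T$ is compact and metrizable, $J_T$ is lower semicontinuous, and $\varphi_T$ is upper semicontinuous by Fatou's lemma. Hence $\mathbf P(T)$ has a solution whenever it is feasible. It is in general not a convex problem.

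We extend controls arbitrarily to elements of $\mathcal X=X^{\mathbb Z}$. With the product of the weak topologies, $\mathcal X$ is compact and metrizable. The shift is $(\sigma x)_t=x_{t+1}$, and we identify elements of $X$ with constant sequences. The stationary response to $x\in\mathcal X$ is
$$\bar l_t(x)=\sum_{s\le t}\Phi_{t,s}(B_sx_s+\xi_s),\qquad \bar l_t(x)=\bar l_0(\sigma^tx)\circ\theta^t. \tag{5}$$
After removal of an invariant null set, the series converges uniformly in $x$ for every $\omega$. By (2) there is an integrable random variable $R$, which is bounded if $\xi$ is bounded, such that for all $x,x'\in\mathcal X$ and $t\ge1$
$$\|\bar l_0(x)\|\le R,\qquad\|l_t(x)-\bar l_t(x)\|\le\rho^tR, \tag{6}$$
$$\|l_t(x)-l_t(x')\|\le M\sum_{s=1}^t\rho^{t-s}\|x_s-x_s'\|. \tag{7}$$
Inequality (7) holds for arbitrary $H$-valued controls. Define
$$q(x)=g(\bar l_0(x)),\qquad c_1(x)=\|\mathbb E\bar l_0(x)-l^d\|^2,\qquad c(x)=c_1(x)+\gamma\|x_0-x^d\|^2.$$
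The function $q$ is random and is jointly measurable in $(x,\omega)$. All three functions are convex and lower semicontinuous on $\mathcal X$, because they are uniform limits of convex, norm-continuous functions of finitely many coordinates.

The letter $K$ denotes constants that depend only on the data and not on $T$. From (6) and (7) we get
$$\Big|J_T(x)-\sum_{t=1}^Tc(\sigma^tx)\Big|\le K,\qquad |J_T(x)-J_T(x')|\le K\sum_{t=1}^T\|x_t-x_t'\|. \tag{8}$$

We now recall some standard ergodic theory, see [7]. Let $Uf=f\circ\theta$ on the complex space $L^2(\Omega)$. The eigenvalues of $U$ form a countable subset $\Lambda\ni1$ of the unit circle $\mathbb T$. Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $\lambda$. Then $\Pi=\sum_\lambda\Pi_\lambda$ is the conditional expectation with respect to the $\sigma$-algebra $\mathcal K$ generated by the eigenfunctions, the *Kronecker factor*. Wiener's lemma gives
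$$\frac1T\sum_{|k|<T}|\langle U^kw,w\rangle|^2\to0\qquad\text{if }\Pi w=0. \tag{9}$$
If $\Lambda=\{1\}$, then $\mathcal K$ is the $\sigma$-algebra $\mathcal I$ of invariant events. The transformation is *weakly mixing* if $\mathcal K$ is trivial, that is, if $\theta$ is ergodic and $\Lambda=\{1\}$.

Let $\alpha=(\lambda)_{\lambda\in\Lambda}\in\mathbb T^\Lambda$, and let $G$ be the closure of $\{\alpha^t:t\in\mathbb Z\}$. This compact abelian group is the set of phases of the noise. We write $dh$ for its Haar probability measure. The rotation $h\mapsto h\alpha$ is ergodic, and $(\alpha^t)_{t\ge1}$ is equidistributed. A *trigonometric polynomial* $w:G\to H$ is a finite combination of characters with coefficients in $H$. For such a function, $w(\alpha^t)=\sum_ka_k\lambda_k^t$, where the $\lambda_k$ lie in the group generated by $\Lambda$.

For $h\in G$ put $U_h=\sum_\lambda h_\lambda\Pi_\lambda$. The map $h\mapsto U_hf$ is continuous for every $f$, and $U_{\alpha^t}=U^t\Pi$. Hence $U_h$ and $U_h^*=U_{h^{-1}}$ preserve positivity, constants and expectations. For an event $S$ define, up to null sets,
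$$S^h=\{U_h^*1_S>0\}.$$
Thus $S^1$ is the smallest event in $\mathcal K$ that contains $S$, and $S^h$ is this event advanced by the phase $h$.

**Lemma 2.1.** (a) *Every event $S$ satisfies*
$$\mathbb P(S^h)\ge\mathbb P(S),\qquad S^{h\alpha}=\theta S^h=(\theta S)^h,\qquad\lim_{h\to1}\mathbb P(S\setminus S^h)=0. \tag{10}$$
(b) *If $T_n\to\infty$ and $1_{S_n}\to f$ weakly in $L^2$, then for every event $D$*
$$\frac1{T_n}\sum_{t=1}^{T_n}\big|\mathbb P(S_n\cap\theta^{-t}D)-\langle f,U_{\alpha^t}1_D\rangle\big|\to0. \tag{11}$$

**Proof.** (a) The function $U_h^*1_S$ has values in $[0,1]$ and mean $\mathbb P(S)$, which gives the first claim. The second follows from $U_{h\alpha}^*=U^{-1}U_h^*=U_h^*U^{-1}$. For the third, note that $U_h^*1_S\to\Pi1_S$ in $L^2$ and that $\Pi1_S>0$ almost surely on $S$.

(b) Put $w=1_D-\Pi1_D$ and $a_t=\langle1_{S_n},U^tw\rangle$. Then
$$\mathbb P(S_n\cap\theta^{-t}D)=\langle1_{S_n},U_{\alpha^t}1_D\rangle+a_t.$$
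The set $\{U_h1_D:h\in G\}$ is compact in $L^2$, so $\langle1_{S_n}-f,U_h1_D\rangle\to0$ uniformly in $h$. With all sums taken over $1,\dots,T_n$, two applications of the Cauchy–Schwarz inequality give
$$\sum_ta_t^2\le\Big\|\sum_ta_tU^tw\Big\|\le\Big(\sum_ta_t^2\Big)^{1/2}\Big(\sum_{s,t}\langle U^{s-t}w,w\rangle^2\Big)^{1/4}.$$
By (9) the double sum is $o(T_n^2)$. Hence $\sum_ta_t^2=o(T_n)$, and so $\sum_t|a_t|=o(T_n)$. □

## 3. Turnpike properties at a fixed probability level

A function $u\in L^2(G;X)$ defines the controls $u^h=(u(h\alpha^t))_{t\in\mathbb Z}$. The limit problem is
$$\mathbf L(p,b):\qquad\min_{u\in L^2(G;X)}\ \bar J(u):=\int_Gc(u^h)\,dh,$$
where $u$ is feasible if there are an event $S$ with $\mathbb P(S)\ge p$ and a control $y\in\mathcal X$ such that
$$l_t(y)\in F\ \text{ for all }t\ge1,\quad\text{almost surely on }S, \tag{12}$$
$$\bar l_0(u^h)\in F\quad\text{almost surely on }S^h,\text{ for almost every }h. \tag{13}$$
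Let $v(p,b)\in[0,\infty]$ be its value. Condition (12) says that the scenarios in $S$ can be protected from the given initial state. By (5) and (10), condition (13) implies the same statement for all $\bar l_t(u^h)$, $t\in\mathbb Z$.

If $\Lambda=\{1\}$, then $G$ is a point and $u\in X$. Condition (13) then says that $\mathbb P(\bar l_0(u)\in F\mid\mathcal I)=1$ on $S$. If moreover some control satisfies (12) with $S=\Omega$, the limit problem is the static probust problem
$$\min_{u\in X}c(u)\quad\text{subject to}\quad\mathbb P\Big(\mathbb P\big(\bar l_0(u)\in F\mid\mathcal I\big)=1\Big)\ge p. \tag{14}$$
If $\theta$ is weakly mixing and $v(p,b)<\infty$, the limit problem is the worst-case problem
$$\min_{u\in X}c(u)\quad\text{subject to}\quad\bar l_0(u)\in F\ \text{ almost surely}. \tag{15}$$
When it is feasible, (15) has a unique solution, which depends neither on $p$ nor on $l_0$.

We use three alternative regularity conditions.

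**(R1)** $v(p,b)<\infty$ and $v(p+s,b-s)\to v(p,b)$ as $s\downarrow0$.

**(R2)** The perturbation $\xi$ is bounded and there is a *safe control*: for some $x^S\in\mathcal X$ and $\delta>0$, almost surely $g(l_t(x^S))\le b-\delta$ for all $t\ge1$.

**(R3)** The operators $A$ and $B$ are deterministic, the law of $(\xi_1,\dots,\xi_T)$ is log-concave for every $T$, and for some $x^S\in\mathcal X$ and $\delta>0$ we have $p_S:=\mathbb P\big(g(l_t(x^S))\le b-\delta\text{ for all }t\geq 1\big)>p$.

A law $\pi$ is log-concave if $\pi(E)\ge\pi(E_0)^{1-\varepsilon}\pi(E_1)^\varepsilon$ for all $\varepsilon\in(0,1)$ and all Borel sets with $E\supset(1-\varepsilon)E_0+\varepsilon E_1$. This covers log-concave densities and all Gaussian laws [4, 15].

### 3.1. Limits of feasible controls

Fix a countable base of open sets of $\mathcal X$. For $O$ in this base and $k\in\mathbb N$, let
$$D_{O,k}=\{\omega:\ q(x)(\omega)\ge b+1/k\ \text{ for all }x\in O\}.$$
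This set is measurable, since $q$ is continuous in the product of the norm topologies and $O$ is separable in that topology. Lower semicontinuity gives
$$\{q(x)>b\}=\bigcup_{O\ni x}\ \bigcup_{k}D_{O,k}. \tag{16}$$
By (5) and (6), for $t\ge1$,
$$\sigma^tx\in O\quad\Longrightarrow\quad\{l_t(x)\in F\}\cap\theta^{-t}D_{O,k}\subset\{\rho^tR\ge1/k\}. \tag{17}$$

The next lemma shows that, in the long run, a control cannot protect a set of scenarios without protecting its hull in $\mathcal K$.

**Lemma 3.1.** *Let $T_n\to\infty$, $x^n\in\mathcal X$ and $S_n=\{l_t(x^n)\in F\text{ for }1\le t\le T_n\}$. Let $\mu_n$ be the empirical distribution of the points $(\sigma^tx^n,\alpha^t)$, $1\le t\le T_n$. Suppose that $\mu_n\to\mu$ weakly on $\mathcal X\times G$ and that $1_{S_n}\to f$ weakly in $L^2$. Put $S=\{f>0\}$. Then, for $\mu$-almost every $(x,h)$, we have $q(x)\le b$ almost surely on $S^h$.*

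**Proof.** Fix $O$ and $k$, and write $D=D_{O,k}$. By (17) and Markov's inequality,
$$1_O(\sigma^tx^n)\,\mathbb P(S_n\cap\theta^{-t}D)\le k\rho^t\,\mathbb ER\qquad(1\le t\le T_n).$$
Averaging over $t$ and using (11), we obtain
$$\int1_O(x)\langle f,U_h1_D\rangle\,d\mu_n(x,h)\to0.$$
The integrand is nonnegative and lower semicontinuous, so its integral with respect to $\mu$ vanishes.

There are only countably many pairs $(O,k)$. Thus $\mu$-almost every $(x,h)$ satisfies $\langle f,U_h1_{D_{O,k}}\rangle=0$ for all $O\ni x$ and all $k$. For these pairs $U_h1_{D_{O,k}}$ vanishes on $S$. Hence $\langle U_h^*1_S,1_{D_{O,k}}\rangle=0$, which means that $S^h\cap D_{O,k}$ is a null set. The assertion follows from (16). □

**Lemma 3.2.** *Let $T_n\to\infty$ and let $x^n$ be feasible for $\mathbf P(T_n)$. There are a subsequence, a feasible point $u$ of $\mathbf L(p,b)$ and a number $\Delta\ge0$ such that, along the subsequence,*
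$$\frac1{T_n}\sum_{t=1}^{T_n}\|x^n_t-w(\alpha^t)\|^2\to\Delta+\|u-w\|_{L^2(G)}^2\quad\text{for all continuous }w:G\to H, \tag{18}$$
$$\liminf_n\frac{J_{T_n}(x^n)}{T_n}\ge\bar J(u)+\gamma\Delta. \tag{19}$$

**Proof.** Pass to a subsequence for which the hypotheses of Lemma 3.1 hold, $x^n\to y$ in $\mathcal X$, and $T_n^{-1}\sum_t\|x_t^n\|^2$ converges to a number $e$. Since $0\le f\le1$, we have $\mathbb P(S)\ge\mathbb Ef\ge p$.

To prove (12), fix $t$ and put
$$\psi(x)=\min\{1,(g(l_t(x))-b)^+\},\qquad\psi_m=\inf_{n\ge m}\psi(x^n).$$
For all large $n$ we have $\mathbb E[1_{S_n}\psi_m]=0$, and hence $\mathbb E[f\psi_m]=0$. Lower semicontinuity gives $\psi(y)\le\sup_m\psi_m=0$ almost surely on $S$.

The measure $\mu$ is invariant under $(x,h)\mapsto(\sigma x,h\alpha)$, and its second marginal is $dh$. Let $\mu_h$ be the conditional law of $x$ given $h$, and define
$$u(h)=\int x_0\,d\mu_h(x)\in X.$$
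By invariance, $\sigma$ maps $\mu_h$ to $\mu_{h\alpha}$ for almost every $h$. Therefore $u^h$ is the barycenter of $\mu_h$. By Lemma 3.1 and Fubini's theorem, for almost every $h$ and almost every $\omega\in S^h$, the measure $\mu_h$ is carried by the closed convex set $\{x:q(x)(\omega)\le b\}$. This set then contains $u^h$, which proves (13).

For continuous $w$, the function $(x,h)\mapsto\langle x_0,w(h)\rangle$ is continuous on $\mathcal X\times G$. Expanding the square therefore gives (18) with $\Delta=e-\|u\|^2_{L^2(G)}$. Letting $w\to u$ in $L^2$ shows that $\Delta\ge0$. Finally, lower semicontinuity and Jensen's inequality give
$$\liminf_n\int c_1\,d\mu_n\ge\int c_1\,d\mu\ge\int_Gc_1(u^h)\,dh.$$
Together with (8), and (18) for $w\equiv x^d$, this proves (19). □

### 3.2. An almost periodic turnpike for general stationary noise

For the opposite bound we interpolate between controls. If $z_t=(1-\eta_t)x_t+\eta_tx_t'$ with $\eta_t\in[0,1]$, then
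$$l_t(z)-(1-\eta_t)l_t(x)-\eta_tl_t(x')=\sum_{s=1}^t(\eta_s-\eta_t)\,\Phi_{t,s}B_s(x_s'-x_s). \tag{20}$$
The norm of the right-hand side is at most
$$a_t:=M\sum_{s=1}^t\rho^{t-s}|\eta_s-\eta_t|\,\|x_s'-x_s\|.$$
Consequently
$$g(l_t(z))\le(1-\eta_t)g(l_t(x))+\eta_tg(l_t(x'))+a_t. \tag{21}$$

Call $u\in L^2(G;X)$ *realizable* if for every $\varepsilon>0$ there is a neighborhood of $1\in G$ with the following property. For almost every $h$ in it, some $z\in\mathcal X$ satisfies
$$\varphi_T(z)\ge p\ \text{ for all }T,\qquad\limsup_{t\to\infty}\|z_t-u(h\alpha^t)\|\le\varepsilon. \tag{22}$$
Neighborhoods have positive Haar measure. By Birkhoff's theorem we can therefore choose $h$ so that also $T^{-1}\sum_{t\le T}c(\sigma^tu^h)\to\bar J(u)$. With (8) it follows that
$$\limsup_{T\to\infty}V_T/T\le\bar J(u)\qquad\text{for every realizable }u. \tag{23}$$

**Lemma 3.3.** (a) *If $u$ is feasible for $\mathbf L(p',b')$ with $p'>p$ and $b'<b$, then $u$ is realizable.*

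(b) *Under* (R2) *or* (R3), *every feasible point of $\mathbf L(p,b)$ is realizable.*

**Proof.** (a) Let $S$ and $y$ belong to $u$. By (10), $\mathbb P(S\cap S^h)>p$ for all $h$ near $1$. For almost every such $h$ we have $g(\bar l_t(u^h))\le b'$ on $S^h$ for all $t$. Choose $r$ so that $S'=S\cap S^h\cap\{R\le r\}$ has probability at least $p$.

Interpolate from $x=y$ to $x'=u^h$, with weights $\eta_t$ that vanish for $t\le L$, equal $1$ for $t\ge2L$, and are affine in between. Then $a_t\le K/L$. On $S'$ the constraint holds for $t\le L$ by (12). For $t>L$, (6) and (21) give
$$g(l_t(z))\le b'+\rho^Lr+K/L.$$
This is at most $b$ for large $L$. So (22) holds, and in fact $z_t=u(h\alpha^t)$ for $t\ge2L$.

(b) Let $\varepsilon\in(0,1)$. Under (R2), interpolate in the same way from $x^S$ to $u^h$, but let $\eta_t$ rise only to $1-\varepsilon$. For $t>L$ we obtain on $S^h$
$$g(l_t(z))\le b-\varepsilon\delta+\rho^L\|R\|_\infty+K/L.$$
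This is at most $b$ for large $L$, and $\mathbb P(S^h)\ge p$.

Under (R3), choose $s\in(0,p)$ with $s\le\varepsilon\delta$ and $(p-s)^{1-\varepsilon}p_S^\varepsilon\ge p$. For almost every $h$ near $1$, part (a) provides a control $z'$ that eventually equals $u^h$ and is feasible for all horizons with level $p-s$ and bound $b+s$. Put $z=(1-\varepsilon)z'+\varepsilon x^S$. The function $\max_{t\le T}g(l_t)$ is jointly convex in the control and in $(\xi_1,\dots,\xi_T)$, and
$$(1-\varepsilon)(b+s)+\varepsilon(b-\delta)\le b.$$
Log-concavity thus gives $\varphi_T(z)\ge(p-s)^{1-\varepsilon}p_S^\varepsilon\ge p$.

In both cases $\|z_t-u(h\alpha^t)\|\le\varepsilon\operatorname{diam}X$ for large $t$. Since $\varepsilon$ is arbitrary, $u$ is realizable. □

Combining the two bounds gives the main result.

**Theorem 3.4.** *In the setting of Section 2, assume one of* (R1), (R2), (R3). *Then $\mathbf P(T)$ is feasible for every $T$, problem $\mathbf L(p,b)$ has a solution, and $V_T/T\to v(p,b)$. Moreover, the following statements hold.*

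(a) *Every sequence of optimal controls with $T_n\to\infty$ has a subsequence for which* (18) *holds with $\Delta=0$ and with a solution $u$ of $\mathbf L(p,b)$.*

(b) *For every $\varepsilon>0$ there are a number $T_0$ and finitely many trigonometric polynomials $w_1,\dots,w_m$, each at $L^2$-distance less than $\varepsilon$ from a solution of $\mathbf L(p,b)$, with the following property. For every $T\ge T_0$ and every solution $x$ of $\mathbf P(T)$, one of the controls $\hat x_t=w_j(\alpha^t)$ satisfies, almost surely,*
$$\frac1T\sum_{t=1}^T\|x_t-\hat x_t\|^2<\varepsilon^2,\qquad\frac1T\sum_{t=1}^T\|l_t(x)-l_t(\hat x)\|^2\le\frac{M^2\varepsilon^2}{(1-\rho)^2}. \tag{24}$$

(c) *Under* (R3), *the solution of $\mathbf L(p,b)$ is unique.*

**Proof.** Write $v=v(p,b)$. Under (R2) or (R3), the control $x^S$ is feasible for all $T$, so $v<\infty$ by Lemma 3.2. Lemma 3.3(b) and (23) then give $\limsup V_T/T\le v$. Under (R1), Lemma 3.3(a) and (23) give feasibility and $\limsup V_T/T\le v(p+s,b-s)$ for small $s>0$. Letting $s\downarrow0$ yields the same bound.

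Apply Lemma 3.2 to any sequence of optimal controls. Along the subsequence,
$$v+\gamma\Delta\le\bar J(u)+\gamma\Delta\le\liminf_n V_{T_n}/T_n\le\limsup_n V_{T_n}/T_n\le v.$$
Hence $\Delta=0$, $u$ is optimal, and $V_{T_n}/T_n\to v$. This proves (a) and the convergence of the values.

For (b), take a countable family of trigonometric polynomials that is dense in $L^2(G;H)$. Let $w_1,w_2,\dots$ be those of its members that lie at distance less than $\varepsilon$ from some solution. If the first inequality in (24) could not be achieved, then for every $n$ there would be an optimal control, with horizon $T_n\ge n$, that violates it for each of $w_1,\dots,w_n$. Let $u$ be given by (a), and choose $j$ with $\|u-w_j\|_{L^2(G)}<\varepsilon$. Then (18) with $w=w_j$ is a contradiction. The second inequality in (24) follows from the first by (7) and Young's convolution inequality.

For (c), let $u_1,u_2$ be solutions, and take controls $z^1,z^2$ as in (22) for a common $h$. Choose $h$ so that the Birkhoff averages of $c(u_1^h)$, $c(u_2^h)$ and $\|u_1(h)-u_2(h)\|^2$ converge to their integrals. By log-concavity, $(z^1+z^2)/2$ is feasible. Therefore
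$$V_T\le\tfrac12J_T(z^1)+\tfrac12J_T(z^2)-\tfrac\gamma4\sum_{t=1}^T\|z^1_t-z^2_t\|^2.$$
Dividing by $T$ and letting $T\to\infty$ gives $v\le v+K\varepsilon-\frac\gamma4\|u_1-u_2\|^2_{L^2(G)}$. Since $\varepsilon$ is arbitrary, $u_1=u_2$. □

**Corollary 3.5.** *Assume either that $\Lambda=\{1\}$ and one of* (R1)–(R3) *holds, or that both* (R2) *and* (R3) *hold. Then the set $\mathcal U$ of solutions of $\mathbf L(p,b)$ consists of constants, and all solutions $x^{(T)}$ of $\mathbf P(T)$ satisfy*
$$\lim_{T\to\infty}\ \inf_{u\in\mathcal U}\ \frac1T\sum_{t=1}^T\|x^{(T)}_t-u\|^2=0. \tag{25}$$
*If $\theta$ is weakly mixing, the only element of $\mathcal U$ is the solution of* (15).

**Proof.** If $\Lambda=\{1\}$, then $G$ is a point. Under (R2), condition (12) holds for every $S$. By (10), a solution $u$ with event $S$ then yields the solution $u(\cdot\,\alpha)$ with event $\theta S$. Under (R3) the two solutions coincide, so $u$ is constant by ergodicity of the rotation. In both cases (25) follows from Theorem 3.4(a) with $w=u$. □

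### 3.3. Necessary and sufficient conditions for a steady turnpike

Statement (25) allows $o(T)$ exceptional times. The classical turnpike property requires a bound on their number that is independent of $T$.

The transformation $\theta$ is *uniformly sweeping out* if for every event $D$ with $\mathbb P(D)>0$ and every $\varepsilon>0$ there is a number $N$ such that
$$\mathbb P\Big(\bigcup_{t\in I}\theta^{-t}D\Big)>1-\varepsilon\qquad\text{for all }I\subset\mathbb Z\text{ with }|I|\ge N. \tag{26}$$
Mixing implies this property [9], and the converse is false [1].

The property implies weak mixing. Ergodicity is immediate. Suppose that $f$ is an eigenfunction with $|f|=1$ and eigenvalue $\lambda\neq1$. Take an arc $E$ such that $D=\{f\in E\}$ has positive probability and some neighborhood $E'$ of $E$ is disjoint from $\lambda E'$. Then $\mathbb P(f\in E')\le1/2$, and $\theta^{-t}D\subset\{f\in E'\}$ for infinitely many $t$. This contradicts (26).

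We first bound the cost of repairing constraint violations.

**Lemma 3.6.** *Assume* (R2). *Let $z\in\mathcal X$ and $r_1,\dots,r_T\ge0$. If $g(l_t(z))\le b+r_t$ for $t=1,\dots,T$ on an event of probability at least $p$, then $V_T\le J_T(z)+K\sum_tr_t$.*

**Proof.** Choose $\kappa>0$ with $M\operatorname{diam}X\sum_{k\ge0}\rho^k(e^{\kappa k}-1)\le\delta/2$, and put
$$\eta_t=\min\Big\{1,\ \frac2\delta\max_{1\le s\le T}r_se^{-\kappa|t-s|}\Big\},\qquad z_t'=(1-\eta_t)z_t+\eta_tx_t^S.$$
Then $|\eta_s-\eta_t|\le(e^{\kappa|t-s|}-1)\eta_t$, so that $a_t\le\eta_t\delta/2$. On the given event, (21) yields
$$g(l_t(z'))\le b+(1-\eta_t)r_t-\eta_t\delta/2\le b,$$
because either $\eta_t=1$ or $\eta_t\delta/2\ge r_t$. So $z'$ is feasible. Since $\sum_t\eta_t\le K\sum_tr_t$, the claim follows from (8). □

**Theorem 3.7.** *Assume* (R2), *let $\theta$ be uniformly sweeping out, and let $\bar u$ solve* (15). *For every $\varepsilon>0$ there is a number $N_\varepsilon$ such that, for all $T$ and all solutions $x$ of $\mathbf P(T)$,*
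$$\#\big\{1\le t\le T:\ \|x_t-\bar u\|+\|\mathbb El_t(x)-\mathbb E\bar l_0(\bar u)\|>\varepsilon\big\}\le N_\varepsilon. \tag{27}$$

**Proof.** Since $\theta$ is weakly mixing, Lemma 3.2, applied to $x^S$ with the bound $b-\delta$, gives a constant $u^S\in X$ with $q(u^S)\le b-\delta$ almost surely. In particular, $\bar u$ exists.

By (6) and (7), the state term in (27) is small if $t$ is large and the control has been close to $\bar u$ during a sufficiently large fixed number of preceding steps. It therefore suffices to count the times with $\|x_t-\bar u\|>\varepsilon$.

Suppose that their number is unbounded. Then there are optimal controls $x^n$ with horizons $T_n$, and sets $I_n\subset\{n,\dots,T_n-n\}$ with $|I_n|\ge n$, such that $\|x^n_t-\bar u\|>\varepsilon$ for $t\in I_n$. Define $S_n$ as in Lemma 3.1.

*Step 1: a limit that is feasible almost surely.* Let $\nu$ be a weak limit point of the empirical distributions of $\sigma^tx^n$, $t\in I_n$. Suppose that $\mathbb P(D_{O,k})>0$. If $1\le t\le T_n$, $\rho^t\|R\|_\infty<1/k$ and $\sigma^tx^n\in O$, then $S_n\cap\theta^{-t}D_{O,k}$ is a null set by (17). Since $\mathbb P(S_n)\ge p$, property (26) bounds the number of these times independently of $n$. Hence the open sets $\sigma^{-j}O$, $j\in\mathbb Z$, have $\nu$-measure zero.

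Choose $x^*$ in the support of $\nu$. By (16), $q(\sigma^jx^*)\le b$ almost surely for all $j\in\mathbb Z$. Along a subsequence there are $\tau_n\in I_n$ such that $\sigma^{\tau_n}x^n\to x^*$ and the limits
$$d_t=\lim_n\|x^n_{\tau_n+t}-\bar u\|,\qquad C_t=\lim_nc(\sigma^{\tau_n+t}x^n)$$
exist for all $t\in\mathbb Z$. We have $d_0\ge\varepsilon$ and $\|x_t^*-\bar u\|\le d_t$. Put $e_t=\sum_{k\ge0}\rho^kd_{t-k}$, and fix integers $i\le j$.

*Step 2: an upper bound for the cost on a window.* Obtain $z^n$ from $x^n$ by using the control $\bar u$ at the times $\tau_n+i,\dots,\tau_n+j$. This is the interpolation (20), with $\eta$ the indicator function of the window. Only pairs $s\le t$ that are separated by an end of the window contribute to $a_t$. Summing the geometric series gives
$$\limsup_n\sum_ta_t\le\frac M{1-\rho}(e_{i-1}+e_j).$$
By (6) and (21), $g(l_t(z^n))\le b+a_t+\eta_t\rho^t\|R\|_\infty$ on $S_n$. Lemma 3.6 and the optimality of $x^n$ imply
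$$J_{T_n}(x^n)\le J_{T_n}(z^n)+K(e_{i-1}+e_j)+o(1).$$
By (20), the state $l_t(z^n)$ is within $a_t$ of $l_t(\bar u)$ inside the window, and within $a_t$ of $l_t(x^n)$ outside it. We compare the two costs term by term and let $n\to\infty$, using (6). This gives
$$\sum_{t=i}^j\big(C_t-c(\bar u)\big)\le K(e_{i-1}+e_j). \tag{28}$$

*Step 3: a lower bound.* Put $m=j-i+1$, $\hat x=m^{-1}\sum_{t=i}^j\sigma^tx^*$ and $\hat u=\hat x_0\in X$. By convexity, $q(\hat x)\le b$ almost surely. Telescoping gives
$$m\|\hat x_{-k}-\hat u\|\le\sum_{r=0}^{k-1}(d_{i-1-r}+d_{j-r}),$$
and therefore
$$\|\bar l_0(\hat x)-\bar l_0(\hat u)\|\le\beta:=\frac{M(e_{i-1}+e_j)}{m(1-\rho)}.$$
Thus $q(\hat u)\le b+\beta$. The point $(\delta\hat u+\beta u^S)/(\delta+\beta)$ is then feasible for (15) and lies within $K\beta$ of $\hat u$.

The function
$$\psi(u)=c_1(u)-c_1(\bar u)+2\gamma\langle\bar u-x^d,u-\bar u\rangle$$
is Lipschitz on $X$. It is nonnegative on the feasible set of (15), since for feasible $u$ and $s\in(0,1]$
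$$0\le c(\bar u+s(u-\bar u))-c(\bar u)\le s\psi(u)+\gamma s^2\|u-\bar u\|^2.$$
Hence $\psi(\hat u)\ge-K\beta$. Expanding the control cost around $\bar u$ and using the lower semicontinuity of $c_1$, we get
$$C_t-c(\bar u)\ge c_1(\sigma^tx^*)-c_1(\bar u)+2\gamma\langle\bar u-x^d,x_t^*-\bar u\rangle+\gamma d_t^2.$$
We sum over $t$ and use the convexity of $c_1$ together with $c_1(\hat x)\ge c_1(\hat u)-K\beta$. The result is
$$\sum_{t=i}^j\big(C_t-c(\bar u)\big)\ge m\big(\psi(\hat u)-K\beta\big)+\gamma\sum_{t=i}^jd_t^2\ge\gamma\sum_{t=i}^jd_t^2-K(e_{i-1}+e_j). \tag{29}$$

*Step 4: conclusion.* By (28) and (29), $\gamma\sum_{t=i}^jd_t^2\le K(e_{i-1}+e_j)$, with $K$ independent of $i$ and $j$. The sequence $(e_t)$ is bounded, so $(d_t)$ is square summable. Then $e_t\to0$ as $t\to\pm\infty$. Letting $i\to-\infty$ and $j\to\infty$ gives $d_t=0$ for all $t$. This contradicts $d_0\ge\varepsilon$. □

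The conditions on $\theta$ cannot be weakened.

**Theorem 3.8.** *Fix $(\Omega,\mathbb P,\theta)$, and consider all problems of Section 2 that are driven by $\theta$ and satisfy* (R2).

(a) *We have $\Lambda=\{1\}$ if and only if, in each of these problems, all optimal controls satisfy*
$$\lim_{T\to\infty}\ \inf_{u\in X}\frac1T\sum_{t=1}^T\|x^{(T)}_t-u\|^2=0.$$
*For ergodic $\theta$, this is the case if and only if $\theta$ is weakly mixing.*

(b) *Let $\theta$ be ergodic. It is uniformly sweeping out if and only if, in each of these problems, the conclusion of Theorem 3.7 holds for some $\bar u\in X$.*

**Proof.** Sufficiency is contained in Corollary 3.5 and Theorem 3.7. For necessity, let $D$ be an event and take
$$Y=H=\mathbb R,\quad l_t=\xi_t-x_t,\quad g(l)=l,\quad b=0,\quad l^d=\mathbb E\xi,\quad x^d=0, \tag{30}$$
with $\xi=1_D$ and $X=[0,2]$. Then $J_T(x)=(1+\gamma)\sum_tx_t^2$, and (R2) holds with $x^S\equiv2$. The constraint at time $t$ is void if $x_t\ge1$, and otherwise it excludes exactly the event $\theta^{-t}D$. Thus an optimal control takes only the values $0$ and $1$. Its zero set $I_T\subset\{1,\dots,T\}$ has maximal cardinality subject to
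$$\mathbb P\Big(\bigcup_{t\in I_T}\theta^{-t}D\Big)\le1-p. \tag{31}$$

(a) Let $f$ be an eigenfunction with eigenvalue $\lambda\ne1$. Since $|f|$ is invariant, we may assume that $|f|\in\{0,1\}$. Choose a closed arc $E\subset\mathbb T$ with $E\cap\lambda E=\emptyset$ such that $D=\{f\in E\}$ has probability $a>0$. Then $D\cap\theta^{-1}D$ is a null set, so $a\le1/2$. Put $p=1-3a/2$.

By (31), $I_T$ contains no two consecutive integers. On the other hand, the $\varepsilon$-neighborhood $E'$ of $E$ satisfies $\mathbb P(f\in E')\le3a/2$ for small $\varepsilon$. Hence the set $\{t:|\lambda^t-1|<\varepsilon\}$ satisfies the inequality in (31), and this set has a density $d>0$. It follows that $d-o(1)\le|I_T|/T\le1/2+o(1)$. Therefore
$$\inf_{u}\frac1T\sum_{t=1}^T(x_t-u)^2=\frac{|I_T|}T\Big(1-\frac{|I_T|}T\Big)\ge\frac d2-o(1).$$

(b) Suppose that (26) fails for $D$ and $\varepsilon\in(0,1)$, and put $p=\varepsilon$. Then arbitrarily large finite sets satisfy the inequality in (31), and so do their translates. Hence $|I_T|\to\infty$. By ergodicity there is a number $L$ with $\mathbb P(\bigcup_{t=1}^L\theta^{-t}D)>1-p$. So $I_T$ never contains $L$ consecutive integers, and $T-|I_T|\to\infty$. Both values $0$ and $1$ are thus taken unboundedly often. This excludes (27) with tolerance $1/3$ for every $\bar u$. □

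### 3.4. Remarks on the assumptions

Condition (R1) excludes only exceptional parameters.

**Proposition 3.9.** *Consider the pairs $(p,b)$ for which $\mathbf P(T)$ is feasible for all $T$. On every line $p+b=\mathrm{const}$, all but countably many of them satisfy* (R1). *In particular, Lebesgue-almost all of them do.*

**Proof.** For these pairs $v(p,b)<\infty$ by Lemma 3.2. The function $s\mapsto v(p+s,b-s)\in[0,\infty]$ is nondecreasing, so it has at most countably many discontinuities. Both $v$ and its limit in (R1) are monotone in each variable and hence Lebesgue measurable. Fubini's theorem gives the last claim. □

Some regularity is needed. Take the deterministic system $l_t^1=l_{t-1}^2+x_t$, $l_t^2=x_t$ with $l_0^2=1$, $X=[-1,1]$ and the constraint $|l_t^1|\le0$. Here $\Lambda=\{1\}$, but the only feasible control is $x_t=(-1)^t$.

Feasibility for all horizons is a real restriction. If $\theta$ is weakly mixing and (15) is infeasible, then $\max_x\varphi_T(x)\to0$ by Lemma 3.2. This applies to independent nondegenerate Gaussian perturbations with bounded $F$, where a fixed level leaves no long-horizon problem. Unbounded random offsets and amplitudes are compatible with a fixed level, see Section 4.3.

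No algebraic rate in (25) is valid for all distributions. In (30), let $X=[0,2]$ and let the $\xi_t\in[0,1]$ be independent, with $\mathbb P(\xi_t>1-s)=s^k$ for $s\in[0,1]$. Then $\bar u=1$. By Boole's inequality, the constant control $1-((1-p)/T)^{1/k}$ is feasible. The optimal control has no larger Euclidean norm, so the triangle inequality gives
$$\frac1T\sum_{t=1}^T(x_t-1)^2\ge\Big(\frac{1-p}T\Big)^{2/k}.$$
For $k>2$ the sum of the squared distances is unbounded, although (27) holds.

Finally, Lemma 3.1 uses neither linearity nor convexity. It therefore transfers the usual dissipativity criterion [6] from the worst-case problem to the probabilistic one. Let $X\subset H$ be norm-compact and let $g$ be $1$-Lipschitz, neither necessarily convex. Replace (1) by $l_t=\Xi(\theta^t\omega,l_{t-1},x_t)$, where $\Xi$ is integrable in $\omega$ for fixed $(l,x)$ and
$$\|\Xi(\omega,l,x)-\Xi(\omega,l',x')\|\le\rho\|l-l'\|+M\|x-x'\|.$$
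Define $\bar l_t(x)$ as the limit of the solutions that start from $0$ at time $s\to-\infty$. By the contraction property, the shift identity in (5) and the estimates (6)–(8) remain valid, and $q$ and $c$ are continuous in $x$. Let $\mathcal W$ be the set of all $x\in\mathcal X$ with $q(\sigma^tx)\le b$ almost surely for all $t\in\mathbb Z$.

**Proposition 3.10.** *In this nonlinear setting, let $\theta$ be weakly mixing and let $\bar u\in X$. Assume that some control that eventually equals $\bar u$ is feasible for all $T$. Assume also that*
$$c(x)-c(\bar u)\ge\Psi(\sigma x)-\Psi(x)+\varkappa(x_0)\qquad(x\in\mathcal W),$$
*where $\Psi$ is bounded and Borel, and $\varkappa\ge0$ is continuous and vanishes only at $\bar u$. Then all optimal controls satisfy $T^{-1}\sum_{t=1}^T\|x^{(T)}_t-\bar u\|^2\to0$.*

**Proof.** Let $\mu$ be a limit point of the empirical distributions of the shifts of optimal controls. It is shift invariant, and it is carried by $\mathcal W$ by Lemma 3.1. The first assumption gives $V_T\le Tc(\bar u)+O(1)$, and hence $\int c\,d\mu\le c(\bar u)$. Integrating the dissipation inequality yields $\int\varkappa(x_0)\,d\mu=0$. Thus $\int\|x_0-\bar u\|^2\,d\mu=0$ for every limit point $\mu$. □

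## 4. Examples of probust turnpikes

### 4.1. A heat equation with probabilistic box constraints

Let $\mathcal D\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain. Consider
$$\partial_\tau y=a\Delta y+\chi x_t+\zeta_t\psi\qquad\text{for }\tau\in(t-1,t],$$
with zero initial and boundary values. Here $\chi$ is the indicator function of the control region, $X$ is a closed ball in $L^2(\mathcal D)$, and $0\le\psi\in L^2(\mathcal D)$. The conductivity $a$ is constant in time and has an arbitrary law on a compact subset of $(0,\infty)$. The loads $\zeta_t$ are bounded, independent and identically distributed, and independent of $a$. Let $\zeta_-$ and $\zeta_+$ be the smallest and largest points of their support. For given continuous bounds $y_\pm$ on $\overline{\mathcal D}$, we require that $y_-\le y\le y_+$ on all of $[0,T]\times\mathcal D$ with probability at least $p$.

Take $Y=C([0,1];C_0(\mathcal D))$ and $l_t=y(t-1+\cdot)$. Condition (2) follows from the exponential decay of the heat semigroup and the integrable bound $\|e^{s\Delta}\|_{L^2\to C_0}\le Ks^{-n/4}$. The transformation $\theta$ fixes $a$ and shifts the loads. Hence $\Lambda=\{1\}$, and $\mathcal I$ is generated by $a$.

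By the maximum principle, $\bar l_0(u)$ lies between the two steady states for the constant loads $\zeta_-$ and $\zeta_+$. Given $a$, it comes arbitrarily close to each of them with positive probability, since long runs of nearly extreme loads occur. The constraint in (14) is therefore
$$\mathbb P\Big(y_-\le(-a\Delta)^{-1}(\chi u+\zeta\psi)\le y_+\ \text{ on }\mathcal D\ \text{ for all }\zeta\in[\zeta_-,\zeta_+]\Big)\ge p.$$
If a safe control exists, Corollary 3.5 shows that the optimal controls approach in the mean the solution set of this elliptic problem. It is a static chance constrained problem similar to those in [8], with the probust structure of [11].

### 4.2. A demand cycle with unknown phase

In (30) take $X=[0,4]$ and
$$\xi_t=1+\cos(\Theta+t\beta)+\zeta_t.$$
Here $\beta/2\pi$ is irrational, $\Theta$ is uniform on $\mathbb R/2\pi\mathbb Z$, and the $\zeta_t$ are uniform on $[0,1]$, all independent. Then (R2) holds, $\mathcal K$ is generated by $\Theta$, and $G$ can be identified with $\mathbb R/2\pi\mathbb Z$.

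It suffices to consider events $S=\{\Theta\in E\}$. We may take $E$ closed and equal to the support of Lebesgue measure restricted to $E$. Condition (13) then reads
$$u(h)\ge2+\cos\big(\operatorname{dist}(-h,E)\big),$$
and equality is optimal. The complement of $E$ consists of arcs whose lengths $\ell_i$ sum to at most $2\pi(1-p)$. The set where the distance to $E$ exceeds $r$ has length
$$\sum_i(\ell_i-2r)^+\le\big(2\pi(1-p)-2r\big)^+.$$
Equality for all $r$ holds only if the complement is a single arc of length $2\pi(1-p)$. Since $(2+\cos r)^2$ is strictly decreasing on $[0,\pi]$, the solutions of the limit problem are exactly the translates of
$$u(h)=2+\cos\big((|h|-\pi p)^+\big),\qquad|h|\le\pi.$$
The fluctuation $\zeta_t$ is covered in the worst case, and the whole risk $1-p$ is spent on the phase. The turnpike is nonconstant for every $p<1$, and no optimal control sequence approaches a steady state in the mean.

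### 4.3. An oscillation caused by the initial state

Let $W$ be standard normal with distribution function $\mathsf N$, and let $\theta W=-W$. Consider
$$l_t^1=l_{t-1}^2-x_t+(-1)^tW,\qquad l_t^2=0,\qquad l_0=(0,k),$$
with $X=[0,m]$, $0\le k<m$, $l^d=0$, $x^d=0$ and the constraint $l_t^1\le0$. The initial backlog $k$ affects only the state at time $1$. We assume that $\mathsf N(m)+\mathsf N(m-k)>1+p$, so that (R3) holds.

Here $G=\{\pm1\}$, and $u$ is the pair $(u_+,u_-)$ of controls at even and odd times. Conditions (12) and (13) say that $-\min\{u_-,m-k\}\le W\le u_+$ on $S$. The limit problem is thus
$$\min_{u_\pm\in[0,m]}\ u_+^2+u_-^2\quad\text{subject to}\quad\mathsf N(u_+)+\mathsf N(\min\{u_-,m-k\})\ge1+p.$$
Put $z=\mathsf N^{-1}((1+p)/2)$, and recall that $\mathsf N$ is concave on $[0,\infty)$. If $m-k\ge z$, the solution is $u_+=u_-=z$. Otherwise the bound $u_-\le m-k$ is active, and
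$$u_-=m-k<z<u_+=\mathsf N^{-1}\big(1+p-\mathsf N(m-k)\big).$$

For $p=0.9$ and $m=3$, the turnpike for $k=0$ is constant, with value approximately $1.64$. For $k=1.6$ it alternates forever between $1.40$ and approximately $2.07$. The scenarios lost in the first step need no protection afterwards, and the remaining ones need more.

## 5. Conclusion

For stable linear systems with bounded controls and a free terminal state, and under one of the conditions (R1)–(R3), a joint probabilistic constraint of fixed level leads over long horizons to a probust problem. The constraint remains probabilistic for the Kronecker factor of the noise and for the start-up of the system. All other uncertainty has to be covered in the worst case. This gives a dynamic justification of stationary probust models and shows when they must be replaced by almost periodic ones. For ergodic noise and problems satisfying (R2), the two steady turnpike properties correspond exactly to weak mixing and to uniform sweeping out.

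We have not treated terminal conditions or neutrally stable systems, such as a reservoir without losses. For nonlinear systems we have only the conditional result of Proposition 3.10. A nonlinear counterpart of Theorem 3.4 that applies to gas flow in networks remains open.
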